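\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hex}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}

\title{\LARGE\bf The Memory Cost of Network-Independent\\ Cooperative Learning over Lossy Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cooperative learning with possibly misspecified models over a directed network whose links may lose a bounded number of consecutive messages. The robust push-sum rule for this problem keeps a record for every incoming link. We determine how much time it costs to give up this memory. For two hypotheses and $S$ bits of state per agent, on every strongly connected graph with $n$ agents, every rule has worst-case learning time $\Omega(L\tau_S/\log n)$. Here $L$ is the permitted duration of a burst of losses, and $\tau_S$ is the telephone broadcast time of the reversed graph with $S$ calls per agent and round. Time $O(L\tau_S)$ is achievable when the graph is known, delays are at most $L$, and $S$ is at least logarithmic in $nL$. Under the same conditions we determine, up to constant factors, the learning time of the star and the error exponent during its transient. The main tool is a Gap-Hamming-type inequality for two parties who see overlapping parts of one vector.
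\end{abstract}

\section{Introduction}

In non-Bayesian social learning, a group of agents combines private observations with messages from neighbors to select the hypothesis that best explains the data of the whole group \cite{JMST,LJS,NOU17}. Several rules achieve an asymptotic rate that does not depend on the communication graph \cite{NOU15,MRS}. For these rules the topology affects only a transient.

Mojica-Nava, Yanguas-Rojas, and Uribe \cite{MYU} study network independence under asynchronous updates, delays, and message losses, and they allow misspecified models. Their rule is built on running sums \cite{HVD} and robust asynchronous push-sum \cite{SOP}. Each agent stores the last message from each in-neighbor, so its memory grows with its in-degree. Ordinary push-sum needs no such records, but under losses it generally has the wrong limit \cite{GH}. This leaves open whether another rule could be robust and fast with little memory, perhaps by using acknowledgments, coding, or randomized sketches.

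Earlier lower bounds concern other models. Olshevsky and Tsitsiklis \cite{OT} treat averaging rules that store one real number. Kuhn and Oshman \cite{KO} show that approximate counting with short messages is slow in some unknown directed networks of diameter two. The closest work is that of Chen, Yu, Zhao, and Gibbons \cite{CYZG}, continued in \cite{ZYC}. They prove communication--time tradeoffs for computing sums under node crashes, on graphs constructed for the purpose. In our setting no agent crashes, the graph is known, and the bound holds for each graph, even if every link delivers at least every second message.

\textit{This paper makes three contributions.}
\begin{itemize}
\item For two hypotheses, we bound the worst-case learning time of all $S$-bit rules on every strongly connected graph from below, in terms of a telephone broadcast time. A simple rule matches the bound within $O(\log n)$ if $S$ is at least logarithmic and delays are no longer than bursts of losses.
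\item Under the same conditions, we remove the logarithm for the star and find the order of its error exponent during the transient. Its dependence on the number of leaves disappears if either losses or misspecification are excluded.
\item We prove the two-party inequality behind these bounds. It follows from a differential inequality satisfied by the probability of every rectangle.
\end{itemize}

Our two-party problem has the three-letter cycle promise of \cite{CYZG}, and we need a linear bound for estimating a sum of $N$ terms to accuracy of order $\sqrt N$. Without a promise, bounds of this kind are known for the Gap-Hamming problem \cite{CR}. Hadar, Liu, Polyanskiy, and Shayevitz \cite{HLPS} prove a divergence inequality like ours for binary symmetric and Gaussian pairs. Their reference distribution makes the two inputs independent, which our promise excludes. Sawettamalya and Yu \cite{SY} use conditional variances to treat general sums. Their theorem concerns constant error probability and loses $O(1)$ bits per coordinate. Our coordinates contain only $O(1)$ bits, and we also need exponentially small error probabilities. The graph argument adapts the broadcast algorithm of Elkin and Kortsarz \cite{EK}.

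Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:analysis} proves the bounds for general graphs. Section~\ref{sec:examples} treats the star, the path, and the cycle, and Section~\ref{sec:end} concludes.

\noindent\textbf{Notation:} Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, and $D_{KL}$ is the Kullback--Leibler divergence. The graph $\G-W$ is $\G$ with the agents in $W$ deleted. We write $a_{<j}=(a_1,\dots,a_{j-1})$, and similarly $a_{\le j}$ and $a_{>j}$.

\section{Learning with Bounded Memory: Problem Statement, Network Model, and Results}\label{sec:model}

\subsection{Problem Statement}

Each agent $i\in V=\{1,\dots,n\}$, $n\ge2$, has observations $X^i_k$ in a finite set, with unknown distribution $P^i$. They are independent across agents and iterations. A \emph{likelihood model} consists of hypotheses $\Theta=\{\theta_1,\dots,\theta_m\}$, $m\ge2$, and strictly positive distributions $P^i_\theta$. As in \cite{MYU}, the agents seek an element of the set $\Theta^*$ of minimizers of
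\begin{equation}\label{eq:F}
F(\theta)=\sum_{i\in V}D_{KL}(P^i\|P^i_\theta).
\end{equation}
The model may be misspecified, meaning that $\min F>0$. Define
\begin{gather*}
\Delta=\min_{\theta\notin\Theta^*}F(\theta)-\min_\theta F(\theta),\\
\sigma_i=\max_{x,\theta,\theta'}\Big|\log\frac{P^i_\theta(x)}{P^i_{\theta'}(x)}\Big|,\qquad \sigma^2=\sum_i\sigma_i^2,
\end{gather*}
and assume $\sigma>0$. If $\Delta\ge\gamma\sigma$, then by Hoeffding's inequality, centralized maximum likelihood with $K$ observations per agent errs with probability at most
\begin{equation}\label{eq:central}
(m-1)\exp(-K\gamma^2/2).
\end{equation}
This is our network-independent benchmark.

The lower bounds use the \emph{binary model on $U\subseteq V$}. Observations lie in $\{-1,1\}$ and $\Theta=\{\theta_+,\theta_-\}$. For $u\in U$ we set $P^u_{\theta_+}(1)=P^u_{\theta_-}(-1)=3/4$. All other likelihoods are uniform. Then $\sigma=\sqrt{|U|}\log3$ and
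\begin{equation}\label{eq:gap}
F(\theta_-)-F(\theta_+)=(\log3)\sum_{u\in U}\E X^u_k.
\end{equation}
For $x\in\{-1,1\}^U$, the \emph{instance $x$} has $P^u(x_u)=3/4$ for $u\in U$, and uniform observations elsewhere. Thus $\E X^u_k=x_u/2$, and the optimal hypothesis is the majority of $x$.

\subsection{Network Model}

The agents communicate over a directed graph $\G=(V,E)$ of diameter $D$. A \emph{schedule} specifies wake-ups, losses, and delays. It is fixed in advance and is unknown to the agents. We use the conditions of \cite{MYU,SOP}, with integers $L_{del},L_u,L_f\ge1$.

\begin{assumption}\label{as:net}
(a) $\G$ is strongly connected and has no self-loops. (b) A message that is not lost arrives after between $1$ and $L_{del}$ iterations. (c) Each agent wakes up in any $L_u$ consecutive iterations. (d) No link loses more than $L_f$ consecutive messages. (e) Each link preserves the order of its messages.
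\end{assumption}

An agent reads a message at its first wake-up on or after arrival. A \emph{phase} is a block of
\[
L_s=L_u(L_f+1)+L_{del}+L_u-1
\]
iterations. In each phase and on each link, some message is both sent and read. If $L_{del}\le L_uL_f$, then $L_uL_f\le L_s\le4L_uL_f$.

\begin{definition}
In an \emph{$S$-bit rule}, each agent has a state in $\{0,1\}^S$, initially zero. When it wakes up, it computes a new state from its old state, its current observation, its inbox, the iteration number, and a random string shared by all agents. It then empties its inbox and broadcasts the new state. Messages are labeled with their sender and sending time. The estimate $\hat\theta_i(k)$ is a function of the state after iteration $k$. All these functions are arbitrary. They may depend on the agent, the graph, the bounds in Assumption~\ref{as:net}, the likelihood model, and the horizon.
\end{definition}

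Neither the inbox nor the workspace used within an iteration counts toward $S$. A rule with $S$ bits of memory and separate $S$-bit broadcasts is a $2S$-bit rule. The definition covers finite-precision implementations of the rule in \cite{MYU}, with the most believed hypothesis as the estimate.

For a given graph and likelihood model, let
\[
\Err_S(k,\gamma)=\inf\;\sup\;\max_{i\in V}\Pr\big(\hat\theta_i(k)\notin\Theta^*\big).
\]
The infimum is over $S$-bit rules. The supremum is over distributions $(P^i)$ with $\Delta\ge\gamma\sigma$ and schedules that satisfy Assumption~\ref{as:net}.

\begin{definition}
The \emph{learning time} $T_S(\G)$ is the least $k$ such that $\Err_S(k,1/2)\le1/10$ for every likelihood model with two hypotheses.
\end{definition}

By \eqref{eq:central}, a centralized observer meets this requirement with $19$ observations per agent, for every $n$. So $T_S$ measures the transient caused by the network.

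\subsection{Main Results}

\begin{definition}
Reverse all links of $\G$ and give a rumor to one agent $r$. In each round, every informed agent may call up to $S$ of its out-neighbors in the reversed graph and inform them. The \emph{broadcast time} $\tau_S=\tau_S(\G)$ is the least number of rounds that suffices to inform everyone, for the worst choice of $r$.
\end{definition}

The case $S=1$ is the classical telephone model. We always have $D\le\tau_S<n$, and $\tau_S=D$ if $S$ is at least the largest in-degree of $\G$.

\begin{theorem}[Main Result]\label{thm:main}
Let Assumption~\ref{as:net} hold.
\begin{itemize}
\item[(a)] For every $\G$ and every $S\ge1$,
\[
T_S(\G)\ge c\,L_uL_f\,\frac{\tau_S(\G)}{\log n}.
\]
\item[(b)] If $k\ge6L_s\tau_S$ and $S\ge Cm\log(nk)$, then for every likelihood model and every $\gamma>0$,
\[
\Err_S(k,\gamma)\le m\exp\Big(-\frac{k\gamma^2}{32L_u}\Big).
\]
In particular, $T_S(\G)\le400L_s\tau_S(\G)$ if $S\ge C\log(nL_s)$.
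\end{itemize}
\end{theorem}

The two bounds on $T_S$ differ by a factor $O(\log n)$ when $L_{del}\le L_uL_f$. In that case, an agent that hears all its in-neighbors but keeps only $S$ bits is, up to this factor, no better off than one that listens to $S$ of them at a time. For the star we can say more.

\begin{theorem}\label{thm:star}
Let $\G$ be a star with $d$ leaves and links in both directions. Let Assumption~\ref{as:net} hold with $L_{del}\le L_uL_f$, and let $S\ge C\log(nL_s)$. Then
\[
cL_s(1+d/S)\le T_S(\G)\le CL_s(1+d/S).
\]
Moreover, in the binary model on the leaves, if $2\le\gamma\le\sqrt d/250$ and $4L_s\le k\le cL_sd/S$, then
\[
\frac15\exp\Big(-\frac{CSk\gamma^2}{dL_s}\Big)\le\Err_S(k,\gamma)\le2\exp\Big(-\frac{cSk\gamma^2}{dL_s}\Big).
\]
\end{theorem}

Thus a transient of $O(L_s)$ iterations on the star requires $\Omega(d)$ bits, and $O(d+\log L_s)$ bits suffice. In the stated range of $k$ and $\gamma$, the best exponent is smaller than that of \eqref{eq:central} with $K=k/L_u$ by a factor of order $dL_f/S$.

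\section{Analysis of the Learning Time}\label{sec:analysis}

We first prove the two-party inequality. We then apply it at a bottleneck of the graph, and show that a graph of small diameter without severe bottlenecks has a short broadcast time.

We use three standard facts \cite{Hoe,Tsy}. Hoeffding's lemma gives $\E e^{Y-\E Y}\le e^{l^2/8}$ when $Y$ lies in an interval of length $l$. Hoeffding's inequality states that a sum of independent terms in intervals of lengths $l_j$ falls at least $y$ below its mean with probability at most $\exp(-2y^2/\sum_jl_j^2)$. It also holds for sampling without replacement. Finally, for any event $A$, the Bretagnolle--Huber inequality gives
\begin{equation}\label{eq:BH}
P(A)+Q(A^c)\ge\tfrac12\exp(-D_{KL}(P\|Q)).
\end{equation}

\subsection{Two Overlapping Views of One Vector}

Suppose that a sign $x\in\{-1,1\}$ is shown to Alice, to Bob, or to both. A party who does not see it records $0$. The pair $(a,b)$ of records lies in the following set $\Hex$, on which we also define a sign $\xi$:
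\[
\begin{array}{c|rrrrrr}
a&1&0&0&-1&-1&1\\
b&1&1&-1&-1&0&0\\ \hline
x&1&1&-1&-1&-1&1\\
\xi&-1&1&-1&1&-1&1
\end{array}
\]
Each value of $a$, and each value of $b$, occurs in exactly two columns. These columns are cyclically adjacent and have opposite $\xi$. Also $3x=2(a+b)+\xi$. For $t\in\mathbb R$ and $\delta=\tanh t$, define on $\Hex$
\[
p_t(a,b)=\frac{e^{t\xi}}{6\cosh t}=\frac{1+\delta\xi}{6}.
\]
Both marginals of $p_t$ are uniform for every $t$, so $\E_{p_t}x=\delta/3$.

The first lemma shows that $\xi$ remains far from every function of the form $\alpha(a)+\beta(b)$ after the parties have learned a little about each other.

\begin{lemma}\label{lem:one}
Let $q(a,b)=p_t(a,b)f(a)g(b)$ be a probability distribution on $\Hex$, with $f,g\ge0$, and put
\[
J(q)=\E_q\log\frac{q(b|a)}{p_t(b|a)}+\E_q\log\frac{q(a|b)}{p_t(a|b)}.
\]
Then, for all real functions $\alpha$ and $\beta$,
\[
\E_q\big(\xi-\alpha(a)-\beta(b)\big)^2\ge1-\delta^2-50J(q).
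\]
\end{lemma}

\begin{proof}
Let $\varrho=q/p_t$ and $w=\frac12\log(\max\varrho/\min\varrho)\in[0,\infty]$.

The quantity $J(q)$ is a sum of six weighted conditional divergences, one for each adjacent pair of columns $\omega,\omega'$. Under $p_t$, such a pair has probability $1/3$ and conditional probabilities $(1\pm\delta)/2$. By Jensen's inequality, any two distributions satisfy
\[
D_{KL}(\nu\|\nu')\ge-2\log\textstyle\sum\sqrt{\nu\nu'}\ge1-\big(\sum\sqrt{\nu\nu'}\big)^2.
\]
Hence the pair contributes at least one third of the conditional variance of $\sqrt\varrho$ under $p_t$, that is, at least
\[
\frac{1-\delta^2}{12}\Big(\sqrt{\varrho(\omega)}-\sqrt{\varrho(\omega')}\Big)^2.
\]
A maximizer and a minimizer of $\varrho$ are joined by two arcs, of lengths $l$ and $6-l$, and $1/l+1/(6-l)\ge2/3$. Apply Cauchy--Schwarz on each arc and use $\max\varrho\ge1$ to obtain
\begin{equation}\label{eq:J}
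J(q)\ge\frac{1-\delta^2}{18}(1-e^{-w})^2\ge\frac{1-\delta^2}{50}\min\{1,w^2\}.
\end{equation}
If $w\ge1$, the claimed lower bound is nonpositive and we are done.

Let $w<1$. Then $\log\varrho=\log f(a)+\log g(b)$ is finite. Since $p_t$ and $p_{-t}$ have the same marginals, $\log\varrho$ has the same mean $\mu$ under both. Hoeffding's lemma gives $1=\E_{p_t}\varrho\le e^{\mu+w^2/2}$, and then
\[
\E_{p_{-t}}[1/\varrho]\le e^{-\mu+w^2/2}\le e^{w^2}.
\]
Put $R=\xi-\alpha(a)-\beta(b)$. The alternation of $\xi$ gives $\sum_{\Hex}\xi R=6$. By Cauchy--Schwarz and the identity $p_tp_{-t}=(1-\delta^2)/36$,
\[
36\le\E_qR^2\sum_{\Hex}\frac1q=\E_qR^2\,\frac{36}{1-\delta^2}\,\E_{p_{-t}}[1/\varrho].
\]
So $\E_qR^2\ge(1-\delta^2)e^{-w^2}\ge(1-\delta^2)(1-w^2)$, and \eqref{eq:J} completes the proof.
\end{proof}

Now let $a,b\in\{-1,0,1\}^N$ have independent coordinate pairs of law $p_t$, and denote their joint law by $p_t^N$. A \emph{rectangle} is an event $\mathcal R=\{a\in\mathcal A,\ b\in\mathcal B\}$. The next proof uses hybrid vectors, as is standard in information complexity \cite{BBCR}, and views them as a Markov chain. The idea of bounding the variance of a sum along a chain by local obstructions to additivity also appears in \cite{DS}.

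\begin{lemma}\label{lem:rect}
For every rectangle $\mathcal R$ that meets $\Hex^N$, the function $\Lambda(t)=-\log p_t^N(\mathcal R)$ satisfies
\[
\Lambda''(t)\le100\,\Lambda(t)\qquad\text{for all }t\in\mathbb R.
\]
\end{lemma}

\begin{proof}
Fix $t$. Let $Q=p_t^N(\cdot\mid\mathcal R)$, $\xi_j=\xi(a_j,b_j)$, and $\Xi=\sum_j\xi_j$. Then $D_{KL}(Q\|p_t^N)=\Lambda(t)$, and differentiation gives
\begin{equation}\label{eq:second}
\Lambda''(t)=N(1-\delta^2)-\operatorname{Var}_Q\Xi.
\end{equation}
Define $Z_j=(b_{\le j},a_{>j})$ for $0\le j\le N$. Under $p_t^N$ this is a Markov chain from $Z_0=a$ to $Z_N=b$. Conditioning on $\mathcal R$ multiplies the probability of a trajectory by a function of $Z_0$ and a function of $Z_N$. So the sequence is also Markov under $Q$.

Let $R_j$ be $\xi_j$ minus its orthogonal projection in $L^2(Q)$ onto the functions of the form $\alpha(Z_{j-1})+\beta(Z_j)$. Both $\xi_j$ and $R_j$ are functions of $(Z_{j-1},Z_j)$, and
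\[
\E_Q[R_j|Z_{j-1}]=\E_Q[R_j|Z_j]=0,\quad \E_QR_j\xi_j=\E_QR_j^2.
\]
By the Markov property in both directions, $R_j$ is orthogonal to all functions of $(Z_0,\dots,Z_{j-1})$ and to all functions of $(Z_j,\dots,Z_N)$. In particular, it is orthogonal to constants, and to $\xi_i$ and $R_i$ for $i\ne j$. Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\operatorname{Var}_Q\Xi\ge\sum_j\E_QR_j^2.
\end{equation}

Let $q_j$ be the conditional law of $(a_j,b_j)$ under $Q$ given $Y_j=(b_{<j},a_{>j})$. Under $p_t^N$ and given $Y_j$, the three variables $a_{<j}$, $b_{>j}$, and $(a_j,b_j)$ are independent. Therefore
\[
q_j\propto p_t(a_j,b_j)\,p_t^N(a\in\mathcal A|Y_j,a_j)\,p_t^N(b\in\mathcal B|Y_j,b_j).
\]
Given $Y_j$, the residual $R_j$ has the form $\xi_j-\alpha(a_j)-\beta(b_j)$. So Lemma~\ref{lem:one} applies, and
\begin{equation}\label{eq:each}
\E_QR_j^2\ge1-\delta^2-50\,\E_QJ(q_j).
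\end{equation}
The first term of $\E_QJ(q_j)$ is the conditional divergence between $Q$ and $p_t^N$ of $Z_j$ given $Z_{j-1}$. By the chain rule for Markov chains, these terms sum to at most $\Lambda(t)$. The second terms satisfy the same bound, by the chain rule in reverse order. Combining this with \eqref{eq:second}--\eqref{eq:each} proves the lemma.
\end{proof}

In an \emph{$M$-bit protocol}, Alice holds $a$, Bob holds $b$, and they share an independent random string. They take turns writing on a board, $M$ bits in total. Let $\Pi_t$ be the joint law of the string and the final board when $(a,b)\sim p_t^N$.

\begin{lemma}\label{lem:protocol}
For every $N$, $t$, and $M$-bit protocol,
\[
D_{KL}(\Pi_t\|\Pi_{-t})\le(\cosh20t-1)\,M\log2.
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound for each value of the random string. The possible boards then partition the inputs into at most $2^M$ rectangles. For each rectangle that meets $\Hex^N$, and each real $s$,
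\begin{align*}
\Lambda(t+s)={}&\Lambda(t)\cosh10s+\Lambda'(t)\frac{\sinh10s}{10}\\
&+\int_0^s\frac{\sinh10(s-y)}{10}(\Lambda''-100\Lambda)(t+y)\,dy.
\end{align*}
By Lemma~\ref{lem:rect}, the integral is nonpositive for either sign of $s$. Take $s=-2t$ and average over the rectangles with weights $p_t^N(\mathcal R)$. The average of $\Lambda(-t)-\Lambda(t)$ is the divergence to be bounded. The average of $\Lambda'(t)$ is $-\frac{d}{dt}\sum_{\mathcal R}p_t^N(\mathcal R)=0$. The average of $\Lambda(t)$ is the entropy of the board, which is at most $M\log2$.
\end{proof}

\subsection{From Learning Rules to Protocols}

\begin{definition}
Let $U$ and $W$ be disjoint nonempty sets of agents, and let $h\ge1$ be an integer. For $u\in U$, let $V_u$ be the set of agents reachable from $u$ in $\G-W$ along fewer than $h$ links, including $u$ itself. The pair $(U,W)$ is an \emph{$h$-bottleneck} if the sets $V_u$ are pairwise disjoint.
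\end{definition}

Throughout, let $B=L_u\lceil L_f/2\rceil$.

\begin{proposition}\label{prop:cut}
Let $(U,W)$ be an $h$-bottleneck and let $N=|U|$. In the binary model on $U$, for $k\le hB$ and $0<\gamma\le\sqrt N/250$,
\[
\Err_S(k,\gamma)\ge\frac14\exp\Big(-24000\,\gamma^2\frac{hS|W|}{N}\Big)-e^{-2\gamma^2}.
\]
\end{proposition}

\begin{proof}
Fix an $S$-bit rule. Each $(a,b)\in\Hex^U$ determines an instance $x\in\{-1,1\}^U$. We associate a schedule with $(a,b)$ and simulate the rule by a protocol.

\emph{Schedule.} Round $\ell$ consists of iterations $(\ell-1)B+1,\dots,\ell B$. In the \emph{base schedule}, all agents wake up exactly at the multiples of $L_u$. Messages sent at multiples of $B$ arrive with delay one and are read in the next round. All other messages are lost.

We add losses only on the links from $V_u$ to $W$. If $a_u=0$, these links lose the messages that would be read in odd rounds. If $b_u=0$, they lose those that would be read in even rounds. Since $(a_u,b_u)\ne(0,0)$, no link loses more than $2\lceil L_f/2\rceil-1\le L_f$ consecutive messages. Hence Assumption~\ref{as:net} holds.

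\emph{Simulation.} Write $X^u_k=x_u\zeta^u_k$ for $u\in U$, where the $\zeta^u_k$ are independent signs equal to $1$ with probability $3/4$. The shared string of the protocol contains these signs, the observations outside $U$, and the random string of the rule.

Let $v\notin W$ and $\ell\le h$. The links into $v$ follow the base schedule. By induction on $\ell$, the state of $v$ after round $\ell$ is therefore a function of
\begin{itemize}
\item the shared string,
\item the states of $W$ at the ends of earlier rounds, and
\item the signs $x_u$ of those $u\in U$ that reach $v$ in $\G-W$ along fewer than $\ell$ links.
\end{itemize}
The last item involves at most $x_u$ if $v\in V_u$, and no sign if $v$ lies in none of these sets.

Alice writes the states of $W$ at the end of each odd round, and Bob does so for each even round. Alice can compute these states. She knows from $a$ which messages $W$ reads in her round. If one of them comes from $V_u$, then $a_u\ne0$, so she knows $x_u=a_u$ and can compute the message. All other messages are determined by the board and the shared string. The same argument applies to Bob. In the last round, the player writes the states after iteration $k$. The protocol uses $M\le hS|W|$ bits and reveals $\hat\theta_i(k)$ for a fixed $i\in W$.

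\emph{Error.} Put $\varepsilon=2\gamma/\sqrt N\le1/125$ and choose $t$ with $\tanh t=6\varepsilon$. Then $t\le6.02\varepsilon\le1/20$. Since $\cosh y-1\le0.55y^2$ for $|y|\le1$, Lemma~\ref{lem:protocol} gives
\[
D_{KL}(\Pi_t\|\Pi_{-t})\le6000\,\varepsilon^2M=24000\,\gamma^2M/N.
\]
Under $p_t^N$, the signs $x_u$ are independent with mean $2\varepsilon$. So $\sum_ux_u\ge\varepsilon N$ except with probability $e^{-\varepsilon^2N/2}=e^{-2\gamma^2}$. On that event, \eqref{eq:gap} gives $\Theta^*=\{\theta_+\}$ and $\Delta\ge\gamma\sigma$. If the rule has worst-case error $\eta$, it follows that
\[
\Pi_t\big(\hat\theta_i(k)=\theta_-\big)\le\eta+e^{-2\gamma^2}.
\]
The same bound holds for $\Pi_{-t}(\hat\theta_i(k)=\theta_+)$. Now apply \eqref{eq:BH}.
\end{proof}

\begin{remark}
The schedules in this proof are periodic, and all agents wake up together. The proof remains valid if each $u\in U$ is told $x_u$ at the start. It therefore also applies to algorithms that compute the average of given values.
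\end{remark}

\subsection{Bottlenecks and Broadcast Time}

The next proof follows the halving scheme of \cite{EK}, which packs pairs of short paths and assigns the remaining agents to them. What we need from it is that every obstruction to the assignment is a bottleneck.

\begin{lemma}\label{lem:graph}
Let $h\ge D$ and $\lambda\ge1$ be integers. If every $h$-bottleneck satisfies $|U|\le\lambda|W|$, then
\[
\tau_S\le\big(3h+\lceil\lambda/S\rceil\big)\lceil\log_2n\rceil.
\]
\end{lemma}

\begin{proof}
Fix $r\in V$ and place a token at every agent. In one round, each token may cross one link of $\G$, provided that no agent receives more than $S$ tokens. Tokens at the same agent merge. It suffices to bring all tokens to $r$ within the stated number of rounds, because the moves read backward form a broadcast from $r$ in the reversed graph.

Let $I$ be the set of agents other than $r$ that currently hold a token. A \emph{fork} consists of two paths in $\G-\{r\}$ that start at distinct agents of $I$, end at the same agent, and are otherwise disjoint. Each path has fewer than $h$ links, possibly none. Choose a maximal family of vertex-disjoint forks. It has at most $|I|/2$ members. Let $A$ consist of $r$ and all agents on these forks.

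For $u\in I\setminus A$, let $V'_u$ be the set reachable from $u$ in $\G-A$ along fewer than $h$ links. These sets are pairwise disjoint. Otherwise two such paths would meet, and cutting both at the first agent of one that lies on the other would give a further fork.

Let $\Gamma(u)$ be the set of agents in $A$ with an in-neighbor in $V'_u$. It is nonempty, since it contains the first agent of $A$ on a shortest path from $u$ to $r$. For nonempty $U\subseteq I\setminus A$, put $W=\bigcup_{u\in U}\Gamma(u)$. A path from $u\in U$ that has fewer than $h$ links and avoids $W$ cannot enter $A$, because its first agent in $A$ would lie in $\Gamma(u)$. So $(U,W)$ is an $h$-bottleneck with $V_u=V'_u$, and $|U|\le\lambda|W|$. By Hall's theorem, each $u\in I\setminus A$ can be assigned to an agent of $\Gamma(u)$, with no agent used more than $\lambda$ times.

We now move the tokens in three steps. In fewer than $h$ rounds, the token of each $u\in I\setminus A$ travels inside $V'_u$ to an in-neighbor of its assigned agent. In $\lceil\lambda/S\rceil$ rounds, these tokens enter $A$. In fewer than $2h$ rounds, the tokens at the two starts of each fork walk to its end, one after the other, and collect the tokens on the way.

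At most $|I|/2$ tokens remain outside $r$. After $\lceil\log_2n\rceil$ repetitions, none remains.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Theorem~\ref{thm:main}(a)]
Let $k=T_S(\G)$ and $h=\lceil k/B\rceil$. We claim that $h>D$ and that
\begin{equation}\label{eq:necessary}
|U|\le250000\,hS|W|\quad\text{for every $h$-bottleneck}.
\end{equation}

Suppose that the distance from some $u$ to some $i$ is at least $h$. Use the base schedule and the binary model on $\{u\}$. The instances $x_u=\pm1$ both have $\Delta=\sigma/2$, and their optimal hypotheses differ. The state of $i$ after iteration $k$ has the same law in both. So $\Err_S(k,1/2)\ge1/2$, a contradiction.

Suppose next that a bottleneck violates \eqref{eq:necessary}. Then $\sqrt{|U|}/250>2$, and Proposition~\ref{prop:cut} gives
\[
\Err_S(k,1/2)\ge\Err_S(k,2)\ge\tfrac14e^{-0.384}-e^{-8}>\tfrac1{10},
\]
again a contradiction.

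Lemma~\ref{lem:graph} now yields $\tau_S\le250003\,h\lceil\log_2n\rceil$. Since $h>D\ge1$, we also have
\begin{equation}\label{eq:hk}
h\le2k/B\le4k/(L_uL_f),
\end{equation}
and the result follows.
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}(b)]
Fix $r$ and a broadcast from $r$ that takes at most $\tau_S$ rounds. Split each round in two, so that no agent makes more than $\lceil S/2\rceil$ calls in a round. For $j\ne r$, let $\ell(j)\le2\tau_S$ be the round in which $j$ is first informed, and choose an agent that calls it in that round as its parent. Then $\G$ has a link from $j$ to its parent, and the children of $j$ have larger values of $\ell$ than $j$.

Divide the last $3\tau_SL_s\le k/2$ iterations into phases $1,\dots,3\tau_S$. Let $K=\lfloor k/(2L_u)\rfloor\ge k/(4L_u)$. The rule has three stages.
\begin{enumerate}
\item Before phase $1$, each agent $i$ sums the vectors $\big(\log(P^i_\theta(X)/P^i_{\theta_1}(X))\big)_{\theta\in\Theta}$ over its first $K$ observations $X$. Each entry is first rounded to the nearest multiple of $\sigma/(nk)$.
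\item In phase $2\tau_S+1-\ell$, for $1\le\ell\le2\tau_S$, each agent keeps one flag, initially clear, for each child $j$ with $\ell(j)=\ell$. When it reads a message that such a child sent in this phase and the flag is clear, it adds the child's vector to its own and sets the flag.
\item In the last $\tau_S\ge D$ phases, $r$ broadcasts a hypothesis with the largest total. The other agents copy and forward it.
\end{enumerate}
The vector of an agent is final before the phase in which its parent listens to it, and it is added exactly once. So $r$ obtains the sum over all agents, and everyone holds its decision at iteration $k$. Besides $\lceil S/2\rceil$ flags, an agent stores $m$ integers, an observation count, a phase number, and a decision. These take $O(m\log(nk))$ bits.

If $K\gamma<2$, then $K\gamma^2<4$ and $me^{-K\gamma^2/8}>1$, so the claimed bound is trivial. Let $K\gamma\ge2$, $\theta^*\in\Theta^*$, and $\theta\notin\Theta^*$. The exact total of $\log(P^i_{\theta^*}/P^i_\theta)$ has mean at least $K\gamma\sigma$. Rounding changes it by at most $\sigma\le K\gamma\sigma/2$. By Hoeffding's inequality, $\theta$ is selected with probability at most $e^{-K\gamma^2/8}$. A union bound gives the claim. For the bound on $T_S$, take $m=2$, $\gamma=1/2$, and $k=400L_s\tau_S$.
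\end{proof}

Taking the same number of observations from every agent matters here. Adding one observation per wake-up would weight the terms of \eqref{eq:F} by the wake-up frequencies.

\begin{remark}\label{rem:sweep}
Flags can also replace the per-link records of \cite{MYU}, without knowledge of the graph. The update there uses the stored messages only through their sum or product over the in-neighbors. An agent can form these totals in repeated sweeps, taking one fresh message from each in-neighbor and attending to $s$ of them at a time with $s$ flags. For in-degree $d$, a sweep lasts $O(L_s\lceil d/s\rceil)$ iterations. The result is an execution of the original rule in which the chosen messages arrive at the end of the sweep and the others are lost. It has the same wake-ups, and it satisfies Assumption~\ref{as:net} with larger $L_f$ and $L_{del}$. An asymptotic guarantee that holds for all values of these two bounds therefore cannot show the cost of dropping the records.
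\end{remark}

\section{The Star, the Path, and the Cycle}\label{sec:examples}

These are the three topologies simulated in \cite{MYU}. Assume $L_{del}\le L_uL_f$ and $S\ge C\log(nL_s)$. On a path or a cycle, both $D$ and $\tau_S$ are of order $n$. The inequality $h>D$, together with \eqref{eq:hk} and Theorem~\ref{thm:main}(b), shows that $T_S$ is of order $L_sn$. Extra memory does not help on these graphs. The star has diameter two, yet by Theorem~\ref{thm:star}, with logarithmic memory it is faster than the path by only a logarithmic factor.

\begin{proof}[Theorem~\ref{thm:star}]
Let $U$ be the set of leaves and let $W$ contain only the center. This pair is an $h$-bottleneck for every $h$. The lower bound on $T_S$ follows from $h\ge2$, \eqref{eq:necessary}, and \eqref{eq:hk}. The upper bound follows from $\tau_S\le1+\lceil d/S\rceil$.

For the lower bound on the error, take $h=\lceil k/B\rceil$. Since $L_s/8\le B\le k$, we have $h\le16k/L_s$. For small enough $c$, it follows that $y=24000\,hS/d\le1$. Proposition~\ref{prop:cut} and $\gamma\ge2$ give
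\[
\Err_S(k,\gamma)\ge\big(\tfrac14-e^{-4}\big)e^{-y\gamma^2}\ge\tfrac15e^{-y\gamma^2}.
\]

For the upper bound, each leaf stores its first observation during the first phase. The center uses the shared string to sample
\[
N'=\big(\lfloor k/L_s\rfloor-2\big)\lceil S/2\rceil
\]
leaves without replacement, where $Sk/(8L_s)\le N'\le d$. It adds their observations using flags, $\lceil S/2\rceil$ leaves per phase. It announces the sign of the sum in one further phase.

Let $\mu=\frac1d\sum_u\E X^u_k$. By \eqref{eq:gap}, $|\mu|\ge\gamma/\sqrt d$. An error requires a deviation of $|\mu|/2$ in the wrong direction, either of the mean of all $d$ observations from $\mu$, or of the sample mean from that mean. By Hoeffding's inequality, the two events have total probability at most $2\exp(-N'\gamma^2/(8d))$.
\end{proof}

The slowdown on the star requires both losses and misspecification.

\begin{proposition}\label{prop:both}
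Let $S\ge C\log(nL_s)$, and restrict the supremum that defines the learning time in one of two ways.
\begin{itemize}
\item[(a)] If no message is lost, the learning time is $O((L_u+L_{del})D)$ on every graph.
\item[(b)] If $\min F=0$, the learning time of the star is $O(L_s^3)$, for any number of leaves.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Run the rule of Theorem~\ref{thm:main}(b) on a shortest-path tree, one level per phase, with phases of $2L_u+L_{del}$ iterations. Each agent marks exactly one message as its report, namely the first that it sends in its phase. A parent adds all reports from its children, so it needs no flags.

(b) Each agent sums the rounded log-likelihood ratios of $K=74L_s^2$ observations. In the next phase, the center adds to its own sum the sums in all messages sent and read in that phase, including duplicates. It then announces the better hypothesis. The schedule determines how often each agent is counted, and this number lies between $1$ and $L_s$. Since $\min F=0$, every agent's expected log-likelihood ratio in favor of the optimal hypothesis is nonnegative. So the exact total has mean at least $K\Delta\ge K\sigma/2$. The rounding error is at most $L_s\sigma\le K\sigma/4$. Hoeffding's inequality bounds the error probability by $\exp(-K/(32L_s^2))<1/10$. The rule takes $KL_u+2L_s$ iterations.
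\end{proof}

\section{Conclusions}\label{sec:end}

Under bounded message losses and misspecification, the length of the transient before network-independent learning depends on the memory of the agents. For two hypotheses, at least logarithmic memory, and delays of at most $L_uL_f$, the optimal worst-case learning time on every strongly connected graph is $L_uL_f\tau_S$, up to a factor $O(\log n)$. The per-link records of robust push-sum can be reduced to one bit per link. On the star, a constant number of phases requires memory linear in the degree.

We do not know whether the factor $\log n$ in Theorem~\ref{thm:main}(a) can be removed. Our bounds also do not match when delays are much longer than bursts of losses, and the lower bound does not grow with the number of hypotheses. Finally, the hard schedules depend on the distributions of the observations. Independent losses with known rates may allow shorter transients.

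\end{document}
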